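# The Price of an Unknown Prior in Online Learning to Rank Vanishes for Long Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian ranking algorithms rely on a prior, and the available prior is rarely the true one. We ask how much regret must be lost, relative to the exact Bayes-optimal policy, when the true prior is unknown. We study cascading bandits with $L$ items, lists of length $K$ and $T$ rounds, where the optimal Bayes regret can be of order $\sqrt{LT}$. We give a polynomial-time algorithm that takes no prior. Simultaneously for every prior with i.i.d. items, its Bayes regret exceeds the optimum by $o(\sqrt{LT})$, provided that $K$, $L/K$ and $T/L$ grow faster than a fixed power of $\log(LT)$. The optimum appears with leading constant one, and the prior needs no regularity. The algorithm can also use arbitrarily miscalibrated offline scores. A lower bound shows that long lists are necessary, up to logarithmic factors.

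## 1 INTRODUCTION

A learning to rank (LTR) system selects $K$ of $L$ items and orders them for a user. *Offline* LTR fits a scoring model to logged data. *Online* LTR learns from clicks as they arrive, and its standard model is the cascading bandit (Kveton et al., 2015; Combes et al., 2015). The minimax regret of this model is $\tilde\Theta(\sqrt{LT})$ (Vial et al., 2022).

An online ranker that starts from nothing pays heavily for exploration. Kveton et al. (2022) reduce this cost by turning an offline model into a prior, and they prove guarantees when that prior is correct. Azizi et al. (2023) ask what can be done when it is wrong. They run Thompson sampling from a default Gaussian prior, state a Bayes regret bound of $O(K\sqrt{LT})$, and suggest that ignorance of the prior costs a factor of $\sqrt K$.

Comparing upper bounds cannot determine this cost. Even a minimax guarantee permits regret of order $\sqrt{LT}$ on a prior where an informed policy pays far less. We therefore compare directly with the *best possible policy that knows the true prior*. Measured this way, the price of ignorance falls as lists get longer. The optimal value of a long list depends on many items, so a small sample of the items says enough about the prior to plan for all of them.

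We make the following contributions.

- In Section 3 we give an empirical Bayes ranking algorithm. An offline model may assign each item one of $d$ labels, whose relation to attractiveness is unknown.
- Theorem 1 shows that, for every prior, the algorithm's Bayes regret exceeds the optimum by at most
$$\tilde O\Big(\sqrt{LT}\,\big[(d/K)^{1/12}+(K/L)^{1/4}\big]+L\Big).$$
- Theorem 2 shows that every algorithm has excess $\tilde\Omega\big(\sqrt{LT}\,(d/K)^{1/2}\big)$ on some prior. Thus, for large catalogs and long horizons, the ratio $K/d$ decides whether misspecification can be overcome.

We do not close the gap between the exponents $1/12$ and $1/2$.

## 2 SETTING

Let $[n]=\{1,\dots,n\}$, and assume $d\le K\le L\le T$. Item $i\in[L]$ has an observed label $c_i\in[d]$ and a hidden attraction probability $\nu_i\in[0,1]$. The pairs $(c_i,\nu_i)$ are i.i.d. from an arbitrary distribution $G$, the *true prior*.

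A label can be a quantized offline score, and $d=1$ means that there is no side information. For example, the non-contextual synthetic experiment of Azizi et al. (2023) assigns one of ten Beta priors to each item at random, which is the case $d=10$.

In round $t$ the agent shows an ordered list $A_t$ of $K$ distinct items. Item $i$ attracts the user independently with probability $\nu_i$. The user examines the list from the top and clicks the first attractive item, if there is one. The agent observes the attraction bits of the examined items. The probability of no click is
$$f(A)=\prod_{i\in A}(1-\nu_i)=\exp\Big(-\sum_{i\in A}\lambda_i\Big),\qquad \lambda_i:=-\log(1-\nu_i).$$

Let $A^*$ consist of $K$ most attractive items. The Bayes regret of a policy $\pi$, and its optimal value, are
$$\mathcal{BR}(\pi,G)=\mathbf E\sum_{t=1}^T\big(f(A_t)-f(A^*)\big),\qquad \mathcal{BR}^*(G)=\inf_\pi\mathcal{BR}(\pi,G).$$
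The infimum covers all policies, including those that know $G$ and have unlimited computation. Our agent knows only $d,K,L,T$ and the labels. The notation $\tilde O$ hides a fixed power of $\log(2LT)$, and never anything that depends on $G$.

## 3 EMPIRICAL BAYES FOR LTR

Let $\Lambda=C_0\log(2LT)$ for a large absolute constant $C_0$, and set
$$M=\min\Big\{\Big(\frac Kd\Big)^{1/12},\Big(\frac LK\Big)^{1/4},\Big(\frac TL\Big)^{1/2}\Big\},\qquad r=M\sqrt{\frac{L}{KT}},$$
$$\delta=\frac{\Lambda}{M^2},\qquad n_0=\Big\lceil\frac{\Lambda}{r^2}\Big\rceil,\qquad n=\Big\lceil\frac{\Lambda M^4}{r^2}\Big\rceil .$$

In hard instances, an error of $\sqrt{L/(KT)}$ in every $\sqrt{\nu_i}$ costs about $\sqrt{LT}$ over the horizon. We first measure all items $M$ times more coarsely than this, which is cheap. We then measure an $M^{-4}$ fraction of them $M$ times more finely, which is equally cheap and yields an estimate of the prior. Finally we compute a plan for a single item and run an independent copy of it on each remaining item.

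### 3.1 Screening

Screening keeps a set of active items, estimates $y_i$ of $\sqrt{\nu_i}$, and a radius $\rho$. Initially every item is active, $y_i=0$, and $\rho$ is the smallest number $2^sr\ge1$ with integer $s$.

Given the estimates, let $\theta$ be the $K$-th largest $y_i$ among active items. Deactivate the items with $y_i<\theta-6\rho$. Call the items with $y_i>\theta+2\rho$ *sure*, and let $k\ge1$ be $K$ minus their number. A list is *admissible* if it consists of the sure items and $k$ other active items. We collect data with the following routine.

> $\mathtt{Sample}(S,j)$: cover $S$ with as few admissible lists as possible, and show each list until it has gone unclicked $j$ times.

When the routine ends, every item of $S$ has been examined at least $j$ more times.

While $\rho>r$, we halve $\rho$ and call $\mathtt{Sample}$ on the active set with $j=\lceil\Lambda/\rho^2\rceil$. We set $y_i$ to the square root of the mean of the first $j$ new observations, and recompute $\theta$, the active set and the sure set.

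At the end, the $K$ active items with the largest estimates are the *incumbents* $H$. Ties are broken by i.i.d. uniform tags. The other active items are the *challengers* $\mathcal C$, and $N=|\mathcal C|$.

### 3.2 Estimating the Prior

From now on we store each item's new observations in order. The *record* $\xi$ of an item consists of its label and its first $n$ new bits. Let $\hat\nu(\xi)$ be the mean of these bits. Define
$$h(w)=-\log(1-\min\{w,\tfrac12\}),\qquad \nu_-=(\theta-7r)_+^2,\qquad \nu_+=(\theta+r)^2,\qquad\lambda_0=h(\nu_-).$$
The *value* $v(\xi)$ is obtained by clipping $\hat\nu(\xi)$ to $[\nu_-,\nu_+]$ and applying $h$.

We observe the full records of the incumbents. Let $\hat\Psi(j)$ be the sum of the $j$ smallest numbers $h(\hat\nu_i)-\lambda_0$ over $i\in H$, interpolated linearly on $[0,K]$. This convex function estimates the cost of vacating $j$ positions.

We also observe the full records of the $m=\lceil N/M^4\rceil$ challengers of smallest index, called the *pilot*. Divide the possible bit counts $s\in\{0,\dots,n\}$ into *bins* according to $\lfloor M^2\sqrt s\rfloor$. The estimated law $\hat P$ of a challenger's record is generated as follows:

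1. Choose a pilot item uniformly and copy its label.
2. Draw a count uniformly from the bin that contains its count.
3. Draw a uniformly random bit string with the new count.

### 3.3 Planning and Ranking

A *rule* is a randomized policy for one item. It initially sees the item's label. At each step $t\in[T]$ it either passes or requests a display at a *level*
$$x_t\in\mathcal X:=\delta\mathbb Z\cap[0,10\Lambda].$$
After a request it sees an independent coin with success probability $e^{-x_t}$. On success it reads the next bit of the record, if one remains. The level represents the total $\lambda$ of the items ranked above it.

For a rule and a law of the record, define
$$a_t=N\,\mathbf P(\text{request at }t),\qquad b_t=N\,\mathbf E\big[(v(\xi)-\lambda_0)\mathbf 1(\text{request at }t)\big],$$
$$g_t(x)=N\,\mathbf E\big[v(\xi)\mathbf 1(\text{request at }t,\ x_t\le x)\big].$$
We add hats when the law is $\hat P$. The algorithm chooses a rule that solves
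$$\begin{aligned}\text{minimize}\quad&\sum_{t=1}^T\exp\Big(\hat\Psi\big((\hat a_t-2\delta K)_+\big)-\hat b_t\Big)\\ \text{subject to}\quad&\hat a_t\le(1+\delta)K,\qquad \hat g_t(x)\le x+\Lambda^2\delta\qquad(t\in[T],\ x\in\mathcal X).\end{aligned}\tag{1}$$

This is a convex program of polynomial size, and always passing is feasible. To see the first claim, note that under $\hat P$ the bits are exchangeable given the label. The step, the label, the number of bits read and their sum therefore form a Markov state. The achievable state-action probabilities form a flow polytope (Altman, 1999), and $\hat a_t,\hat b_t,\hat g_t$ are linear on it. Solving (1) to relative accuracy $1/T$ takes polynomial time and changes our bound by $O(1)$.

---

**Algorithm 1: EB-LTR** (stop as soon as $T$ rounds have been played)

1. If $M<\Lambda$, run $\mathtt{CascadeKL\text{-}UCB}$ instead.
2. Screen the items. If $\mathcal C$ is empty, show $H$ thereafter.
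3. Call $\mathtt{Sample}(H,n)$, $\mathtt{Sample}(\text{pilot},n)$ and $\mathtt{Sample}(\mathcal C,n_0)$.
4. Solve (1). Give every non-pilot challenger an independent copy of the rule.
5. For steps $t=1,\dots,T$:
   - Let $R_t$ be the set of requesting items, and set
   $$k_t=\lfloor(\hat a_t-2\delta K)_+\rfloor,\qquad j_t=\min\{|R_t|,\max\{k,k_t\}\}.$$
   - *Planned round.* Show $j_t$ uniformly chosen members of $R_t$ in increasing order of level. Follow them with the $K-j_t$ incumbents of largest $\hat\nu_i$.
   - *Make-up call.* Call $\mathtt{Sample}(R_t,1)$ with probability
   $$p_t=\min\Big\{1,\frac{\Lambda^3\delta K}{\max\{|R_t|,k\}}\Big\}.$$
   - Toss the rules' coins and answer their reads from the stored bits. If a required bit has not been observed, *abort* and show $H$ thereafter.

---

**Algorithm 1 Analysis:** The analysis needs no description of the Bayes-optimal policy. Any policy becomes a rule when all items but one are simulated, so (1) bounds the performance of every policy. Conversely, independent copies of a rule nearly satisfy the constraints of a real list when $K$ is large. Screening makes the remaining violations cheap, because the affected items have almost equal attraction.

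**Theorem 1** (Algorithm 1 Regret). *For every prior $G$,*
$$\mathcal{BR}(\mathtt{EB\text{-}LTR},G)\le\mathcal{BR}^*(G)+\tilde O\Big(\sqrt{LT}\,\Big[\Big(\frac dK\Big)^{1/12}+\Big(\frac KL\Big)^{1/4}\Big]+L\Big).$$

Appendix A contains the proof. The prior may have atoms or irregular tails, and it may depend on $K$, $L$ and $T$. Averaging over $G$ extends the theorem to every hierarchical prior, with a benchmark that is told the realized $G$.

### 3.4 Lower Bounds

**Theorem 2** (Price of an Unknown Prior). *Let $\ell=\log(2LT)$. There are absolute constants $c,C>0$ such that the following hold.*

*(a) If $L\ge CK\ell^2$ and $T\ge CLK\ell/d$, then for every algorithm $\pi$ there is a prior $G$ with*
$$\mathcal{BR}(\pi,G)\ge\mathcal{BR}^*(G)+c\sqrt{\frac{dLT}{K\ell}}.$$

*(b) If $L\ge CK$ and $T\ge4L$, then some prior has $\mathcal{BR}^*(G)\ge c\sqrt{LT}$.*

Appendix B contains the proof. By (a), when $K/d$ is bounded, ignorance of the prior costs as much as the entire minimax regret, up to logarithms.

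By (b), the error in Theorem 1 is of lower order than the largest optimal regret once $M$ grows faster than a fixed power of $\ell$. In that regime $\mathtt{EB\text{-}LTR}$ is within a factor $1+o(1)$ of optimal on every sequence of priors with $\mathcal{BR}^*(G)=\Omega(\sqrt{LT})$. It also attains the minimax Bayes regret over our priors, including the leading constant.

## 4 RELATED WORK

**Cascading bandits:** Zhong et al. (2021) and Kveton et al. (2022) prove $\tilde O(\sqrt{KLT})$ bounds for sampling algorithms, the latter with a correct prior. Vial et al. (2022) obtain the minimax rate. Our lower bounds use their observation that attraction probabilities of order $1/K$ are hardest. The analysis of Azizi et al. (2023) equates the conditional laws of the sampled and true parameters, which requires a correctly specified model. We do not rely on their bounds. None of these works compares with $\mathcal{BR}^*(G)$.

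**Prior misspecification:** Liu and Li (2016) and Simchowitz et al. (2021) give guarantees that deteriorate as the supplied prior gets worse. Meta-learning estimates a prior from a sequence of tasks (Kveton et al., 2021; Simchowitz et al., 2021). Theorem 1 concerns a single task and involves no distance between priors.

**Competing with the Bayes optimum:** The goal of matching an unknown prior's Bayes risk is due to Robbins (1956). The closest bandit result that we know is that of Lai (1987), whose rule is asymptotically Bayes-optimal for a fixed number of arms and a fixed regular prior. Berry et al. (1997) and Bonald and Proutière (2013) study infinitely many arms with specific prior tails. Sellke and Valiant (2026) obtain a factor of two for mistakes, with a correct prior. To our knowledge, Theorem 1 is the first ranking guarantee that has leading constant one and an error below the minimax scale, uniformly over unrestricted i.i.d. priors.

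**Limits of adaptation:** For $K=1$, adapting to an unknown fraction of good arms is impossible (Zhu and Nowak, 2020; de Heide et al., 2021); see also Lattimore (2015). Theorem 2(a) uses the same obstruction, a rare unexplored good item.

**Relaxations:** Imposing capacity constraints in expectation goes back to Whittle (1988). Guha and Munagala (2007) and Farias and Madan (2011) use single-arm policies to approximate the optimal reward. Hu and Frazier (2017) and Brown and Smith (2020) prove asymptotic optimality for many arms with a known model and a fixed horizon. We need an error below the *regret* scale, uniformly in the horizon, with an unknown model and censored feedback. Our screening is a form of successive elimination (Even-Dar et al., 2006). Solving an allocation problem from an initial sample follows Devanur and Hayes (2009).

## 5 CONCLUSION

With long lists, one polynomial-time algorithm matches the Bayes-optimal regret of every prior in our model, up to a vanishing fraction of the minimax regret. With short lists, no algorithm gains more than logarithmic factors in this comparison.

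Our results are theoretical. The constants and exponents give no useful guarantee at list lengths such as $K=10$, and we report no experiments. The exact exponent of $d/K$, the regime $K\asymp L$, and other click models remain open.

## A UPPER BOUND PROOFS

We must show that the excess regret is $\tilde O(\sqrt{LT}/M)$. If $M<\Lambda$, this follows from tool (T4) in Appendix C. So assume $M\ge\Lambda$.

The letter $C$ denotes absolute constants that do not depend on $C_0$. We take $C_0$ large enough that fixed positive powers of $\Lambda$ dominate them. An event is *rare* if its probability is $O(1/T)$, so that it contributes $O(1)$ regret. We often use
$$K\ge dM^{12},\qquad L\ge KM^4,\qquad r\le K^{-1/2}.$$
Define
$$\Delta=r\sqrt{\Lambda/K},\qquad \eta=\delta K\Delta=\frac{\Lambda^{3/2}}{M}\sqrt{\frac LT}.$$
Note that $\eta\le\delta\sqrt\Lambda\le1$.

Give each item independent $\mathrm{Bern}(\nu_i)$ tapes: one for every screening stage, and one for everything afterwards. Each examination reveals the next bit of the current tape. This defines all estimates and records, including those that the algorithm never observes. An estimate is *accurate* if $|y_i-\sqrt{\nu_i}|\le\rho$ for its stage. By (T1), it is rare for any estimate to be inaccurate.

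### A.1 The Cost of Sampling

Rounds with $f(A)\le e^{-\Lambda}$ contribute at most $Te^{-\Lambda}\le1$ regret in total. We omit them in the next lemma.

**Lemma 3.** *Suppose that all estimates so far are accurate, and that the latest have radius $\rho$. Then the expected regret of $\mathtt{Sample}(S,j)$ is at most*
$$Cj(|S|+k)\big(\rho\sqrt{\Lambda/K}+\rho^2\big).$$

*Proof.* Let $\tau$ be the $K$-th largest $\sqrt{\nu_i}$. By induction over stages, $A^*$ is active and $|\theta-\tau|\le\rho$. Sure items have $\sqrt{\nu_i}>\tau$, so they belong to $A^*$. All other active items have $\sqrt{\nu_i}\in[\theta-7\rho,\theta+3\rho]$.

Let $A$ be admissible with $f(A)>e^{-\Lambda}$. Some item of $A$ has $\nu_i\le\Lambda/K$, so $\theta\le\sqrt{\Lambda/K}+7\rho$. We can therefore turn $A$ into $A^*$ by at most $k$ swaps, each raising an attraction probability by at most $C(\rho\sqrt{\Lambda/K}+\rho^2)$.

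If $\rho\le1/20$, all swapped items have $\nu_i\le1/2$, and hence
$$1-f(A^*)/f(A)\le Ck\big(\rho\sqrt{\Lambda/K}+\rho^2\big).$$
For $\rho>1/20$ this inequality is trivial.

The regret of one round is $f(A)$ times the left side. While $A$ is shown, the expected sum of $f(A)$ equals the expected number of unclicked rounds, which is at most $j$. Finally, at most $|S|/k+1$ lists are used. ∎

We apply the lemma to the three uses of $\mathtt{Sample}$.

- Screening has $O(\Lambda)$ stages with geometric radii. It costs at most $CL\Lambda^{3/2}/(r\sqrt K)+CL\Lambda^2$.
- Line 3 costs at most $C\Delta[n(m+K)+n_0L]\le C\Delta n_0L$, because $m+K\le3L/M^4$.
- Each step's make-up call costs at most $Cp_t(|R_t|+k)\Delta\le C\Lambda^3\eta$ in expectation.

Since $L\le\sqrt{LT}/M$, the total expected regret of all calls is
$$O\big(\Lambda^{9/2}\sqrt{LT}/M\big).\tag{2}$$

### A.2 The Problem After Screening

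Using the last-stage estimates of *all* $L$ items, let $H$ be the top $K$, let $\theta$ be the $K$-th estimate, and let $\mathcal C=\{i\notin H:y_i\ge\theta-6r\}$.

These agree with the algorithm's quantities when all estimates are accurate. Indeed, an item removed at a radius $\rho\ge2r$ has $\sqrt{\nu_i}<\tau-4\rho$. Its last-stage estimate is therefore below $\tau-7r\le\theta-6r$.

Let $\mathcal F$ be generated by:

- the sets $H$ and $\mathcal C$;
- the indicators that the last-stage estimates are accurate;
- the labels, attraction probabilities, last-stage estimates and tags of all items outside $\mathcal C$.

Let $B\in\mathcal F$ be the event that all last-stage estimates are accurate, $f(H)\ge e^{-\Lambda}$, and $N\ge1$.

**Lemma 4.** *On $B$, the following hold.*

*(a) Given $\mathcal F$, the pairs $(c_i,\nu_i)$ for $i\in\mathcal C$ are i.i.d. from a law $G'$ under which $\nu\in[\nu_-,\nu_+]$.*

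*(b) Every incumbent has $\nu_i\ge\nu_-$ and is more attractive than every item outside $H\cup\mathcal C$. At least $k$ incumbents have $\sqrt{\nu_i}\le\theta+3r$.*

*(c) We have $\sum_{i\in H}\nu_i\le\Lambda$, $\ \nu_+\le 9\Lambda/K$, $\ h(\nu_+)\le10\Lambda/K$, and $h((\theta+3r)^2)-\lambda_0\le C\Delta$.*

*Proof.* The items, together with their last-stage estimates and tags, are i.i.d. Given the top $K$ items and their data, the others are i.i.d. conditioned to rank below the $K$-th. The remaining conditioning in $\mathcal F$ acts on each item separately, and on $B$ it is the same for every challenger. This gives independence and a common law. Accuracy gives the support in (a), as well as (b).

For (c), $f(H)\ge e^{-\Lambda}$ implies $\sum_H\nu_i\le\Lambda$. Hence $\theta\le\sqrt{\Lambda/K}+r\le2\sqrt{\Lambda/K}$, and the other claims follow. ∎

Until Section A.6, we condition on $\mathcal F$ and work on $B$. Let $P$ be the law of a record under $G'$. Define $\Psi$ like $\hat\Psi$, with $\nu_i$ in place of $\hat\nu_i$. It is convex and, by Lemma 4(b), nondecreasing.

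### A.3 Estimation

By (T1), each record satisfies $|\sqrt{\hat\nu_i}-\sqrt{\nu_i}|\le r/M^2$ with probability at least $1-2e^{-\Lambda}$. Since $h$ is $2$-Lipschitz, such a challenger record satisfies
$$|v(\xi_i)-\lambda_i|\le12\Delta/M^2\le\delta\Delta.\tag{3}$$

For the incumbents, Cauchy–Schwarz and Lemma 4(c) give, outside a rare event,
$$\sum_{i\in H}|h(\hat\nu_i)-h(\nu_i)|\le\frac{4r\sqrt{K\Lambda}}{M^2}+\frac{2Kr^2}{M^4}\le\eta.\tag{4}$$
In particular, $\|\hat\Psi-\Psi\|_\infty\le\eta$.

Write $PF$ for the expectation of a function $F$ under $P$.

**Lemma 5.** *Outside a rare event, every $[0,1]$-valued function $F$ of a record with $\min\{N\,PF,\ N\,\hat PF\}\le2K$ satisfies*
$$N\,|PF-\hat PF|\le\delta K.$$

*Proof.* Obtain $\bar P$ from $P$ by redrawing the count uniformly within its bin and arranging the bits uniformly. We compare both $P$ and $\hat P$ with $\bar P$.

*Smoothing.* Fix a pair $(c,\nu)$ with $\nu\in[\nu_-,\nu_+]$, and put $\sigma=\sqrt{n\nu}$. Call a bin *typical* if it contains an $s$ with $|\sqrt s-\sigma|\le\sqrt\Lambda$. By (T1), the other bins have total probability at most $2e^{-\Lambda}$.

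Smoothing does not affect singleton bins. If a typical bin contains $s$ and $s+1$, then $\sqrt{s+1}>M^2/2$, and so $\sigma\ge M^2/4$. Such a bin has $O(\sigma/M^2)$ elements. Consecutive binomial probabilities in it have ratio
$$1+\frac{n\nu-s-1+\nu}{(s+1)(1-\nu)}=1+O(\sqrt\Lambda/\sigma).$$
The probabilities in the bin therefore agree within a factor $1+O(\sqrt\Lambda/M^2)$. Averaging over $G'$ gives
$$|PF-\bar PF|\le C\sqrt\Lambda\,M^{-2}\,PF+2e^{-\Lambda}.$$

*Sampling.* A *cell* is a pair consisting of a label and a bin. As $\nu$ varies, $\sigma$ ranges over an interval of length at most $8r\sqrt n\le C\sqrt\Lambda M^2$. So at most $J=Cd\sqrt\Lambda M^4$ cells are typical for some $\nu$.

Outside a rare event, all pilot records lie in these cells. By (T2), we may also assume that each such cell, of probability $p$, has empirical frequency within $\sqrt{2p\Lambda/m}+\Lambda/m$ of $p$. Cauchy–Schwarz then gives, for all $F$ at once,
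$$|\hat PF-\bar PF|\le\sqrt{2J\Lambda\,\bar PF/m}+J\Lambda/m+2e^{-\Lambda}.$$

Finally, $NJ\Lambda/m\le Cd\Lambda^{3/2}M^8\le C\Lambda^{3/2}K/M^4$. Combining the bounds,
$$N|PF-\hat PF|\le\frac{C\Lambda^{3/4}}{M^2}(K+N\,PF)\le\frac\delta4(K+N\,PF).$$
Under the hypothesis of the lemma this forces $N\,PF\le3K$, and the claim follows. ∎

We will apply the lemma to $a_t$, to $b_t/(C\Delta)$, and to $g_t(x)/(10\Lambda/K)$. In each case $F$ is a conditional expectation given the record, and it is at most the conditional probability of a request.

### A.4 No Policy Beats the Program

Let $V$ be the optimal value of (1).

**Lemma 6.** *Suppose that (4) and the conclusion of Lemma 5 hold. Let any policy $\pi$ run for $T$ rounds on the same items with fresh clicks, showing lists $A_t^\pi$. Then*
$$f(H)\,V\le e^{C\eta}\sum_{t=1}^T\mathbf E[f(A_t^\pi)\mid\mathcal F].$$

*Proof.* We construct a rule. It is used only in the analysis, so it may depend on $\mathcal F$ and $G'$.

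*Simulation.* Put the given item at a uniformly random index in $\mathcal C$. Draw the other challengers from $G'$, and give the non-challengers their true parameters. Simulate $\pi$ on this instance.

When $\pi$ omits the given item, the rule passes. Otherwise it adds up $\lambda_i$ over the challengers listed above the item, rounds the sum down to a level $x$, and requests that level. The sum is at most $10\Lambda$ by Lemma 4(c).

The item's examination probability $\chi$ is known to the simulator and satisfies $\chi\le e^{-x}$. Declare the item examined if the rule's coin succeeds and a further coin of probability $\chi e^x$ succeeds. Simulate the clicks above the item conditionally on this outcome.

Answer the item's first $n$ examinations with the bits of its record, in order. Each bit has been read by the time it is needed. Afterwards, draw one attraction probability from its conditional law given the full record, and use it for all further answers.

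Under $P$, the record and the simulated run have the same joint law as in a true run of $\pi$ given $\mathcal F$. Thus, for this rule,
$$a_t=\mathbf E|A_t^\pi\cap\mathcal C|\le K,\qquad b_t\ge\mathbf E\sum_{i\in A^\pi_t\cap\mathcal C}(\lambda_i-\lambda_0)-C\eta.$$
Here we used (3). The event that (3) fails for some challenger contributes at most $CLe^{-\Lambda}K\Delta\le\eta$.

*Feasibility.* In any list, the challengers of level at most $x$ have total $\lambda$ at most $x+\delta+10\Lambda/K$. Hence
$$g_t(x)\le x+\delta+10\Lambda/K+C\eta.$$
By Lemma 5, passing from $P$ to $\hat P$ changes $a_t$, $b_t$ and $g_t(x)$ by at most $\delta K$, $C\eta$ and $10\Lambda\delta$, respectively. So the rule is feasible for (1). Using (4) and the monotonicity of $\Psi$,
$$V\le e^{C\eta}\sum_t\exp(\Psi(a_t)-b_t).$$

*Value.* Suppose a list $A$ contains $j$ challengers. By Lemma 4(b), its other items are no better than the best $K-j$ incumbents. Since $h(\nu_i)\le\lambda_i$,
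$$f(A)\ge f(H)\exp\Big(\Psi(j)-\sum_{i\in A\cap\mathcal C}(\lambda_i-\lambda_0)\Big).$$
Jensen's inequality, applied to the exponential and to $\Psi$, gives
$$\mathbf E[f(A_t^\pi)\mid\mathcal F]\ge f(H)\exp(\Psi(a_t)-b_t-C\eta).$$
Summing over $t$ completes the proof. ∎

### A.5 The Algorithm Attains the Program

Consider the *ideal run*, in which all $T$ steps are performed and each rule can read its record directly. Let $A_t$ denote its planned list at step $t$. The actual planned lists agree with these until an abort or the end of the horizon.

**Lemma 7.** *Outside a rare event, the ideal run satisfies, for all $t\in[T]$ and $x\in\mathcal X$,*
$$|R_t|\le\hat a_t+2\delta K,\qquad\sum_{i\in R_t:\ x_{i,t}\le x}\lambda_i\le x+2\Lambda^2\delta,\tag{5}$$
*where $x_{i,t}$ is the level requested by item $i$. Moreover,*
$$\sum_{t=1}^Tf(A_t)\le e^{C\eta}f(H)\,V.$$

*Proof.* Condition on the incumbent and pilot records, assuming the conclusions of Section A.3 for them. This fixes the rule. Its $N-m$ copies are independent, and each has a record drawn from $P$.

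Consider any of the three normalized quantities listed after Lemma 5. By that lemma, its expected total over $N$ copies is at most $3K$ and lies within $\delta K$ of the value under $\hat P$. Omitting the pilot changes the expectation by at most $3K/M^4+1$. By (T2), the realized total differs from its mean by at most $C\sqrt{K\Lambda}$. These last two errors sum to at most $\delta K$.

Take a union bound over $t$ and $x$, and use (3) to replace values by $\lambda_i$. This gives (5), and also
$$\sum_{i\in R_t}(\lambda_i-\lambda_0)\ge\hat b_t-C\eta.$$
By (5), $|R_t|\le k_t+5\delta K$. So at most $5\delta K$ requests go unserved, each worth at most $C\Delta$. Therefore
$$\sum_{i\in A_t\cap\mathcal C}(\lambda_i-\lambda_0)\ge\hat b_t-C\eta.\tag{6}$$

Next consider the $j_t$ omitted incumbents. Either $j_t\le k$, or $j_t\le k_t\le(1-\delta)K$. In both cases at least $j_t$ incumbents have $\nu_i\le1/4$. In the first case this follows from Lemma 4(b). In the second, it holds because at most $4\Lambda<\delta K$ incumbents exceed $1/4$.

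The omitted incumbents have the smallest estimates, so they satisfy $\nu_i\le1/2$, and thus $\lambda_i=h(\nu_i)$. By (4),
$$\sum_{i\in H\setminus A_t}(\lambda_i-\lambda_0)\le\Psi(j_t)+2\eta.$$

If $j_t>k_t$, then $j_t\le k$ and $j_t-k_t\le5\delta K$. By Lemma 4, the slope of $\Psi$ on $[0,k]$ is at most $C\Delta$. So in all cases
$$\Psi(j_t)\le\Psi(k_t)+C\eta\le\hat\Psi\big((\hat a_t-2\delta K)_+\big)+C\eta.$$
Together with (6), this yields
$$f(A_t)\le f(H)\exp\Big(\hat\Psi\big((\hat a_t-2\delta K)_+\big)-\hat b_t+C\eta\Big).$$
Sum over $t$. ∎

**Lemma 8.** *An abort is rare.*

*Proof.* Condition on all attraction probabilities, and ignore the limit of $T$ rounds. Call a step *regular* if (5) holds. Regularity is determined once that step's requests have been made. By Lemma 7, an irregular step before the first abort is rare.

Fix an item that requests level $x$ at a regular step. Define three indicators, which are independent given the past:

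- $Z$: its read coin succeeds, with probability $e^{-x}$;
- $X$: it is examined in the planned round, with some probability $q$;
- $W$: the make-up call occurs, with probability $p_t$.

The item gains at least $X+W$ stored bits and uses at most $Z$. We claim that $\mathbf E\,e^{\delta(Z-X-W)}\le1$. This is clear if $p_t=1$.

Otherwise let $D=\max\{|R_t|,k\}\le2K$. The request is always served if $|R_t|\le k$, and in any case it is unserved with probability at most $5\delta K/D$. By (5),
$$q\ge e^{-x}\big(1-5\delta K/D-2\Lambda^2\delta\big).$$
Hence
$$e^{\delta-x}-q\le2\delta+5\delta K/D+2\Lambda^2\delta\le\Lambda^3\delta K/D=p_t.$$
Applying $1+u\le e^u$ to the three moment generating functions proves the claim:
$$\mathbf E\,e^{\delta(Z-X-W)}\le\exp\big((1-e^{-\delta})(e^{\delta-x}-q-p_t)\big)\le1.$$

Thus $\exp(\delta\sum(Z-X-W))$ is a supermartingale, where the sum runs over the item's requests and is stopped at an abort or just before an irregular step. The item starts with at least $n_0$ stored bits. By (T3), it runs out with probability at most $e^{-\delta n_0}\le e^{-\Lambda}$. Take a union bound over items. ∎

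### A.6 Proof of Theorem 1

The calls to $\mathtt{Sample}$ are bounded by (2). If $\mathcal C$ is empty and the estimates are accurate, then $H$ is optimal. If $f(H)<e^{-\Lambda}$, the call $\mathtt{Sample}(H,n)$ ends within the horizon with probability at most $Te^{-\Lambda}$.

Apart from rare events, planned rounds therefore occur only on $B$. By Lemma 8, they form a prefix of the ideal run. Regret is nonnegative in every round, so their total contribution is at most
$$\mathbf E\Big[\mathbf 1_B\sum_{t=1}^T\big(f(A_t)-f(A^*)\big)\Big]+O(1).$$

Fix any policy $\pi$. Lemmas 6 and 7, with $\eta\le1$ and $f\le1$, show that on $B$,
$$\sum_t\mathbf E[f(A_t)\mid\mathcal F]\le\sum_t\mathbf E[f(A_t^\pi)\mid\mathcal F]+C\eta T+O(1).$$
Subtract $T\,\mathbf E[f(A^*)\mid\mathcal F]$ and integrate over $B$. The regret of $\pi$ outside $B$ is nonnegative, so the planned rounds cost at most $\mathcal{BR}(\pi,G)+C\eta T+O(1)$.

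Finally, $\eta T=\Lambda^{3/2}\sqrt{LT}/M$. Adding (2) and taking the infimum over $\pi$ proves the theorem. ∎

## B LOWER BOUND PROOFS

Let $u=1/(4K)$, and let $\varepsilon\le1/2$ satisfy $\varepsilon^2T\ge K$. Call an item *bad*, *normal* or *good* if its attraction probability is $u(1-\varepsilon)$, $u$ or $u(1+\varepsilon)$, respectively.

**Lemma 9.** *Consider any joint law of labels and such items. Suppose that for each $i$ there is an event $D_i$ of probability at least $1/4$, determined by all labels and the other items' values, on which:*

- *at most $K-1$ other items are good, and at least $K$ other items are not bad;*
- *given those labels and values, item $i$ is bad with probability at least $1/4$ and good with probability at least $p$.*

*Then every algorithm has expected regret at least $c\min\{L/\varepsilon,\ pL\varepsilon T/K\}$.*

*Proof.* Let $N_i$ be the number of displays of item $i$. If any $D_i$ holds, an optimal list contains every good item and no bad item. Every product of at most $K$ factors $1-\nu_j$ is at least $1/2$. Swapping items one at a time therefore bounds the regret below by
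$$\frac{u\varepsilon}2\sum_i\mathbf 1_{D_i}\big[\mathbf 1(i\text{ bad})N_i+\mathbf 1(i\text{ good})(T-N_i)\big].$$

Fix labels and other values in $D_i$, and let $z=\mathbf E[N_i\mid i\text{ bad}]$. By (T5), the divergence between the runs with $i$ bad and with $i$ good is at most $8u\varepsilon^2z$. If $z\le1/(64u\varepsilon^2)$, Pinsker's inequality gives
$$\mathbf E[N_i\mid i\text{ good}]\le z+T/4\le T/2.$$
So the bracket has conditional expectation at least $\min\{1/(256u\varepsilon^2),\ pT/2\}$. Sum over $i$. ∎

**Proof of Theorem 2(b).** Use a constant label. Make each item good with probability $p=K/(4L)$, and otherwise bad or normal with equal probability. Take $\varepsilon=\sqrt{L/T}$.

By Markov's inequality, at least $K$ other items are good with probability at most $1/4$. For $L\ge CK$, fewer than $K$ other items are non-bad with probability at most $1/4$. Lemma 9 now gives $c\sqrt{LT}$. ∎

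**Proof of Theorem 2(a).** Let $\alpha=c_1/\ell$ for a small constant $c_1$, and set $\varepsilon=\sqrt{LK/(\alpha dT)}$. The assumptions ensure that $\varepsilon\le1/2$ and $\varepsilon^2T\ge K$.

We draw the prior $G$ at random. Declare each label *rich* independently with probability $\alpha$. Under $G$, labels are uniform on $[d]$, and an item with a rich label is good with probability $d/L$. Every remaining item is bad or normal with equal probability.

*The uninformed algorithm.* Let $D_i$ be the event that:

1. at most $2L/d$ other items share the label of $i$;
2. none of those items is good;
3. at most $K-1$ other items are good;
4. at least $K$ other items are not bad.

These conditions fail with probabilities at most $1/2$, $\alpha$, $\alpha$ and $1/8$, respectively. Hence $\mathbf P(D_i)\ge1/4$.

On $D_i$, Bayes' rule shows that the label of $i$ is rich with conditional probability at least $\alpha(1-d/L)^{2L/d}\ge\alpha/16$. So Lemma 9 applies with $p=\alpha d/(16L)$. It gives
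$$\mathbf E_G\,\mathcal{BR}(\pi,G)\ge c_2L/\varepsilon$$
for an absolute constant $c_2$ that does not depend on $c_1$.

*The informed policy.* A policy that knows $G$ forms the set $S$ of all items with rich labels, together with the first $\lceil C(K+\ell)\rceil$ items. Except with probability $1/T$, this set contains all good items and at least $K$ non-bad items.

The policy covers $S$ by $\lceil|S|/K\rceil$ lists and shows each for $\lceil CK\ell/\varepsilon^2\rceil$ rounds. Every position is examined with probability at least $1/2$. By (T1) and (T2), it classifies all of $S$ correctly except with probability $1/T$, and it then shows an optimal list.

Each earlier round has regret at most $\varepsilon/2$. Therefore
$$\mathbf E_G\,\mathcal{BR}^*(G)\le C(\alpha L+K+\ell)\,\ell/\varepsilon\le c_2L/(2\varepsilon),$$
when $c_1$ is small enough and the constant in $L\ge CK\ell^2$ is large enough.

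Some prior thus has excess regret at least
$$\frac{c_2L}{2\varepsilon}=\frac{c_2}2\sqrt{\frac{\alpha dLT}{K}}.\qquad∎$$

## C TECHNICAL TOOLS

**(T1) Square-root concentration.** If $\hat w$ is the mean of $j$ independent $\mathrm{Bern}(w)$ variables, then
$$\mathbf P\big(|\sqrt{\hat w}-\sqrt w|>\rho\big)\le2e^{-j\rho^2}.$$
This is Chernoff's bound combined with $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$.

**(T2) Bernstein's inequality.** A sum of independent $[0,1]$-valued variables with mean $\mu$ lies within $\sqrt{2\mu z}+z$ of $\mu$ with probability at least $1-2e^{-z}$.

**(T3) Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever reaches $z$ with probability at most $1/z$.

**(T4) Vial et al. (2022, Theorem 2).** For every vector of attraction probabilities, $\mathtt{CascadeKL\text{-}UCB}$ has regret $\tilde O(\sqrt{LT})$.

**(T5) Divergence decomposition.** Suppose that two instances differ only in one item, whose attraction probabilities are $a$ and $b$. The divergence between the laws of the two runs equals $\mathrm{kl}(a,b)$ times the expected number of examinations of that item in the first instance. This is the chain rule, as in Lattimore and Szepesvári (2020, Lemma 15.1). Also, $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.
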